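\documentclass[preprint,amsmath,amssymb,aps]{revtex4-1}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\bra}{\langle}
\newcommand{\ket}{\rangle}
\newcommand{\re}{\mathop{\rm Re}\nolimits}
\newcommand{\im}{\mathop{\rm Im}\nolimits}
\newcommand{\cS}{{\cal S}}
\newcommand{\cA}{{\cal A}}
\newcommand{\cP}{{\cal P}}
\newcommand{\head}[1]{\par\medskip\noindent\underline{#1}\par\noindent}
\newcommand{\sub}[1]{\par\smallskip\noindent{\bf #1}}
\newcommand{\fin}{\hfill$\square$\par}

\begin{document}
\title{Relaxation or chaos: a second-law criterion for phase oscillator networks
with symmetric infinite-range interactions and rational frequency densities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider infinitely many phase oscillators with a symmetric, positive
semidefinite interaction of finite rank, and ask when they relax as an XY model
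does. For rational frequency densities the question is decided, apart from a
borderline case, by one population in a periodic field. If this population can
never deliver work, then after an arbitrarily small Lorentzian component is
added, every network relaxes in time average from every initial density. If it
delivers work in a single periodic field, then suitable networks realize every
hyperbolic attractor of a torus diffeomorphism isotopic to the identity. In
particular they have stable limit cycles and strange attractors. The second case
contains all asymmetric rational densities. It also contains symmetric ones,
arbitrarily close in $L^1$ to any symmetric one-humped density, for which the
stationary solutions and their numbers of unstable modes are those of a
random-field XY model, whatever the interaction. Thus an exact correspondence in
statics and in linear stability does not imply a correspondence in dynamics.
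Whether all symmetric one-humped densities fall in the first case is left open.
\end{abstract}
\maketitle

Phase oscillators have been the basic model of synchronization since the work of
Winfree and Kuramoto \cite{winfree,kuramoto}. With equal frequencies and a
symmetric interaction they descend the energy of an XY model, and so cannot
oscillate forever. With distributed frequencies each oscillator is driven, and
this argument is lost. Nevertheless Uezu, Kimoto, Kiyokawa and Okada \cite{ukko}
found that, for positive interactions of finite rank, the self-consistent
equations (SCEs) of the network have the same form as the saddle point equations
of the XY model. The two differ only in a kernel. The XY kernel is strictly
decreasing, and so is that of the network if the frequency density is symmetric
and one-humped. These authors left the correspondence of stabilities open, and
they ascribed a limit cycle in their simulations to the finite size of the system.
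Later work includes a numerical comparison for random interactions \cite{ku} and
a static correspondence with matrix models \cite{krm}.

Behind both the stability problem and the limit cycle lies one question: does an
infinite network with a symmetric interaction relax like an equilibrium system?
Local stability is understood for the uniform interaction \cite{ms,dfg} and for
the incoherent state on graphs \cite{cm}. Macroscopic oscillations or chaos have
been found in particular models with several frequency peaks \cite{martens,sg},
with phase lags \cite{bpm}, or with modulated couplings \cite{sb,kpr}. We know of
no criterion that separates the two kinds of behavior.

In this paper we give such a criterion for rational frequency densities, with the
limit $N\to\infty$ taken first. It is Kelvin's form of the second law for a single
population. We first show that, for a class of densities larger than the
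symmetric one-humped class, the solutions and their linear stability are exactly
those of a random-field XY model. We then prove the main result, Theorem 2. The
second law, with an arbitrarily small Lorentzian margin, makes all networks
relax, and any violation of it allows limit cycles and strange attractors.
Finally, as an application, we show that the second law can fail even when the
static and linear correspondences hold for every interaction.

\head{Phase oscillator network}
The phases obey $\dot\phi_j=\omega_j+\sum_kJ_{jk}\sin(\phi_k-\phi_j)$, and the
$\omega_j$ have probability density $g$. In the local field
$h=\sum_kJ_{jk}e^{i\phi_k}$, the variable $z=e^{i\phi_j}$ satisfies
\be
\dot z=i\omega z+\tfrac12(h-\bar hz^2). \label{ric}
\ee
Following Ott and Antonsen \cite{oa1}, we also use (\ref{ric}) for $|z|\le1$ and
$y=\im\omega>0$. The closed unit disc is invariant, because
\be
\frac{d}{dt}(1-|z|^2)=2y|z|^2-\re(\bar hz)\,(1-|z|^2). \label{disc}
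\ee
Let $\cS$ be the set of holomorphic functions of $\omega$ on the upper half plane
that are bounded by $1$. The flow of (\ref{ric}) consists of M\"obius maps
\cite{mms} and preserves $\cS$. The next lemma is the classical Weyl disc estimate.

\sub{Lemma 1.} {\it For every continuous $h$, the flow of (\ref{ric}) over a time
$t$ maps the closed unit disc into a disc of radius at most $e^{-yt}$.}

{\it Proof.} The flow from $t'$ to $t$ is $z\mapsto(az+b)/(cz+d)$ with $ad-bc=1$,
where $-2\partial_{t'}c=i\omega c+\bar hd$ and $-2\partial_{t'}d=hc-i\omega d$.
The image has radius $1/(|d|^2-|c|^2)$, and
$-\partial_{t'}(|d|^2-|c|^2)=y(|d|^2+|c|^2)\ge y(|d|^2-|c|^2)$. \fin

Hence a continuous field $h$ given for all real $t$ determines a unique solution
$z_h(\omega,t)$ that stays in the disc, and $z_h(\cdot,t)\in\cS$. If $h$ is
periodic, so is $z_h$. Let $\bra\cdot\ket$ denote the average over a period.
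The Floquet exponent of $z_h$ is $\bra i\omega-\bar hz_h\ket$. Its real part is at
most $-y$ by Lemma 1, that is,
\be
\bra\re\bar hz_h\ket\ge0. \label{floq}
\ee
For a constant field $A\ge0$ we have $z_A=A/(s-i\omega)$, where
$s=\sqrt{A^2-\omega^2}$ and $\re s>0$. On the real axis we use boundary values.
We put $Z_h=\int gz_h\,d\omega$, and write $m(h)$ for $Z_h$ when $h$ is constant.
If $g$ is even,
\be
m(h)=h\,\bar g(|h|),\qquad
\bar g(A)=2\int_0^{\pi/2}g(A\sin\psi)\cos^2\psi\,d\psi, \label{kernel}
\ee
where $\bar g$ is the kernel of Ref.~\cite{ukko}.

Suppose that $g$ is a rational function. Let $\cA$ be the finite-dimensional
algebra of Taylor jets at the poles of $g$ in the upper half plane, a jet having
as many coefficients as the order of the pole. The sum
$\Lambda f=2\pi i\sum{\rm Res}(gf)$ over these poles is a linear functional on
$\cA$, and it equals $\int gf\,d\omega$ for $f\in\cS$. We always choose the
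rotating frame in which ${\rm PV}\!\int\omega g\,d\omega=0$. Then
\be
\Lambda1=1,\qquad \re\Lambda\omega=0. \label{centre}
\ee

\head{Interaction and order parameters}
We take the interactions of Ref.~\cite{ukko}. After their positive coefficients
are absorbed, they read $J_{jk}=q_j\cdot q_k/N$ with $q_j\in\mathbb R^L$. As
$N\to\infty$ the labels $q$ have a compactly supported distribution $P$,
independent of $\omega$. We may assume that they span $\mathbb R^L$.

The state is a density $n(\phi,\omega,q,t)\ge0$ with $\int n\,d\phi=g(\omega)$.
It is transported by (\ref{ric}) with
\be
h=q\cdot Q,\qquad Q=\int qZ\,dP,\qquad Z(q,t)=\iint e^{i\phi}n\,d\phi\,d\omega.
\label{mf}
\ee
See Ref.~\cite{df} for this limit. The SCEs are $Q=\int q\,m(q\cdot Q)\,dP$, and
$\Sigma\subset\mathbb C^L$ denotes their set of solutions. Finitely many
populations with fractions $p_a$ and a real positive definite matrix
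$J_{ab}=q_a\cdot q_b$ are a special case. There $h_a=\sum_bJ_{ab}p_bZ_b$, and $Q$
determines all $Z_a$.

An Ott--Antonsen (OA) state is $g(\omega)$ times the Poisson kernel in $\phi$
with pole $z(\omega,q)$, where $z(\cdot,q)\in\cS$. For rational $g$ such states
obey (\ref{ric}) and (\ref{mf}) with $z\in\cA$ and $Z=\Lambda z$. We call these
the {\it reduced equations}. We need the following form of the attractivity of
OA states \cite{oa2,df}.

\sub{Lemma 2.} {\it Let $n$ be a solution with initial density $n_0$. Let $z$
solve (\ref{ric}) in the field of $n$, starting in $\cS$. Then $r=Z-\Lambda z$
tends to $0$ as $t\to\infty$ for each $q$. If initially $\sup|z|<1$, and $n_*$ is
the corresponding OA density, then
$|r|\le\|n_0-n_*\|_{L^1(d\phi\,d\omega)}$ at all times.}

{\it Proof.} Let $M_t$ be the flow of (\ref{ric}). Then $r=\iint n_0b_t$ with
$b_t=M_t(e^{i\phi})-z(t)$. For fixed $\phi$, $b_t$ is holomorphic in $\omega$ and
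bounded by $2e^{-yt}$. Since Poisson kernels span a dense subspace of $L^1$, its
boundary values tend to $0$ weak-$*$ in $L^\infty$. Dominated convergence in
$\phi$ gives $r\to0$. The mean value property gives
$\iint n_*M_t(e^{i\phi})=\Lambda z(t)$, and the bound follows. \fin

\head{XY model}
Let $\xi_j\in\mathbb C$ be independent random fields with a rotation invariant
density, and consider the Hamiltonian
\be
-\sum_{j<k}J_{jk}\cos(\phi_j-\phi_k)-\sum_j\re(\bar\xi_je^{i\phi_j}).
\ee
Decoupling the interaction and minimizing over the spins gives the saddle point
function at zero temperature,
\be
F(Q)=\tfrac12|Q|^2-\int\Psi(q\cdot Q)\,dP,\qquad \Psi(h)={\rm E}(|h+\xi|-|\xi|).
\ee
Let $\cP$ be the set of densities of $\re\xi$ that arise in this way. It contains
\be
g_\nu(\omega)\propto(1-\omega^2)^{-\nu}\quad(|\omega|<1),\qquad 0\le\nu<\tfrac12,
\label{gnu}
\ee
which is the marginal of a multiple of $(1-|\xi|^2)^{-\nu-1/2}$. We call an even
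density one-humped if it is non-increasing in $|\omega|$. Such a density is a
mixture of dilations of the uniform density ($\nu=0$), so it belongs to $\cP$.

\head{Correspondence of solutions and of their stabilities}
{\bf Theorem 1.} {\it Let $g\in\cP$ be rational, and let $\re\xi$ have density
$g$. For every interaction, $\Sigma$ is the set of critical points of $F$. At each
of them, the eigenvalues of the linearized reduced equations with $\re\lambda>0$
are real. Their number, counted with geometric multiplicity, is the number of
negative eigenvalues of the Hessian of $F$.}

{\it Proof.} We have $|v|=\frac\pi2{\rm E}|\re(ve^{-i\theta})|$ for a uniform
angle $\theta$. The variable $\re(\xi e^{-i\theta})$ has density $g$ and is
independent of $\theta$. Hence
\[
\Psi'(A)=\tfrac\pi2{\rm E}[\cos\theta\;{\rm sgn}(A\cos\theta+\omega)]
=\int_{-A}^Ag\sqrt{1-\omega^2/A^2}\,d\omega .
\]
Thus $\nabla\Psi=m$, which proves the first statement.

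Linearize (\ref{ric}) at a constant field of modulus $A$. Since $g$ is even, the
response to a perturbation proportional to $e^{\lambda t}$ is a $2\times2$ matrix
$\chi(q,\lambda)$ that is diagonal in the directions along and across the field.
Its entries are the functions known from Refs.~\cite{ms,dfg},
\be
\chi_\mp(\lambda)=\int g\,\frac{1\mp z_A^2}{2(\lambda+s)}\,d\omega. \label{chi}
\ee
Conditioning on $|\xi|=\gamma$ writes $g$ as a mixture of the densities
$1/(\pi\sqrt{\gamma^2-\omega^2})$. We evaluate (\ref{chi}) for one of these.

If $\gamma\le A$, then $s\ge0$ and $|z_A|=1$ on the support. Pairing $\pm\omega$
shows that $\chi_\mp$ is a positive mixture of the functions $1/(\lambda+s)$.

If $\gamma>A$, the integrand extends holomorphically to the upper half plane and
is $O(|\omega|^{-2})$, so its integral over the whole real line vanishes. For
$\omega>\gamma$ we have $s(\pm\omega)=\mp iw$ and $z_A(\pm\omega)=\pm i\rho$,
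where $w=\sqrt{\omega^2-A^2}$ and $0\le\rho<1$. Therefore
\[
\chi_\mp(\lambda)=\frac1\pi\int_\gamma^\infty
\frac{(1\pm\rho^2)\,w}{\lambda^2+w^2}\,\frac{d\omega}{\sqrt{\omega^2-\gamma^2}} .
\]

In both cases $\im\chi_\mp<0$ in the open first quadrant, and $\chi_\mp$ decreases
strictly to $0$ on $\lambda>0$. These properties pass to the mixture $g$.

Eigenvectors with $\re\lambda>0$ correspond one to one to solutions of
$\delta Q=X(\lambda)\delta Q$, where
$X(\lambda)=\int qq^{T}\otimes\chi(q,\lambda)\,dP$ is a symmetric $2L\times2L$
matrix. For non-real $\lambda$ its imaginary part is definite, so $\delta Q=0$.
On the real axis $X$ decreases strictly from $X(0)=1-{\rm Hess}\,F$ to $0$. Each
eigenvalue of $X(0)$ above $1$ therefore crosses $1$ exactly once for
$\lambda>0$, and no other eigenvalue does. \fin

\head{Correspondence of dynamics}
The energy of a spin in the field $h$ is $-\re(\bar he^{i\phi})$. An agent who
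varies $h$ periodically therefore supplies to one population the mean power
\be
W_g(h)=-\bra\re\dot{\bar h}Z_h\ket. \label{work}
\ee
This is linear in $g$, and continuous in $g$ for the $L^1$ norm. We say that $g$
{\it obeys the second law} if $W_g(h)\ge0$ for every periodic $C^1$ field $h$.
The law is not automatic, since the natural frequencies are a source of energy.

Put $d(t)={\rm dist}(Q(t),\Sigma)+\max_{0\le t'\le1}|Q(t)-Q(t-t')|$. We call $g$
{\it relaxing} if, for every interaction,
\[
\frac1T\int_1^Td(t)\,dt\to0\ \mbox{ for every initial density},\qquad
d(t)\to0\ \mbox{ for every OA state}.
\]

We call $g$ {\it universal} if the following holds for every hyperbolic attractor
of a smooth diffeomorphism $f$ of a torus $\mathbb T^k$ isotopic to the identity.
\begin{itemize}
\item There is a network of finitely many populations, with real positive definite
$J_{ab}$, whose reduced equations have, modulo the global rotation, a hyperbolic
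attractor orbit equivalent to the suspension of the given one.
\item On it, $k+1$ relative phases $\arg(Z_a/Z_0)$ follow a copy of that
suspension in $\mathbb T^{k+1}$ with any prescribed accuracy. One of them advances
at a nearly constant non-zero speed.
\item The order parameters approach their values on this attractor for a
non-empty $L^1$-open set of initial densities.
\end{itemize}
An attracting fixed point of $f$ gives a stable limit cycle, and a Plykin
attractor gives chaos. A universal density is not relaxing.

Let $\ell(\omega)=1/[\pi(1+\omega^2)]$ be the Lorentzian.

\sub{Theorem 2.} {\it Let $g$ be a rational density, centered as in
(\ref{centre}), and let $g^{(\epsilon)}=(1-\epsilon)g+\epsilon\ell$.

(a) If $g$ obeys the second law, then $g^{(\epsilon)}$ is relaxing for all
$0<\epsilon\le1$.

(b) If $g$ violates the second law, then $g$ is universal.

(c) There is $\epsilon_c\in[0,1]$ such that $g^{(\epsilon)}$ is universal for
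$0\le\epsilon<\epsilon_c$ and relaxing for $\epsilon_c<\epsilon\le1$. We have
$\epsilon_c>0$ if and only if $g$ violates the second law, and $\epsilon_c<1$ if
and only if $g$ is even.}

\sub{The second law implies relaxation}\\
We prove (a). The use of a work inequality to obtain convergence comes from the
theory of dissipative systems \cite{willems,angeli}.

The Lorentzian component has the order parameter $\zeta=z(i)$. Put
\[
\Delta=1-|\zeta|^2,\qquad h_0=2\zeta/\Delta,\qquad \eta=h-h_0 .
\]
Here $h_0$ is the constant field in which $\zeta$ would be at rest, so
$\dot\zeta=\frac12(\eta-\bar\eta\zeta^2)$. It follows that
\be
\re\bar h\dot\zeta=-\frac{d}{dt}\log\Delta+D,\qquad
D=\re\bar\eta\dot\zeta\ge\max\bigl(|\dot\zeta|^2,\tfrac12\Delta|\eta|^2\bigr).
\label{lor}
\ee
In particular $W_\ell(h)=\bra D\ket\ge0$.

Consider first an OA state for $g^{(\epsilon)}$. Constants may depend on $g$,
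$\epsilon$ and $P$, but not on the state. The reduced equations are polynomial and
the jets are bounded, so each time derivative of $h$ and of $\zeta$ is bounded.
By (\ref{disc}), $\Delta$ is bounded below for $t\ge1$.

Fix $q$ and put $Z_g=\int gz\,d\omega$. Extend $h$ from $[1,T]$ to a $C^1$ field of
period $T$, with bounds independent of $T$. On $[1,T]$ its periodic response
differs from $Z_g$ by $O(e^{-ct})$, by Lemma 1 and Cauchy's estimates at the poles.
The second law and an integration by parts give
$\int_1^T\re\bar h\dot Z_g\,dt\ge-C$. On the other hand, (\ref{mf}) gives
\[
\frac{d}{dt}\frac{|Q|^2}2=\int\bigl[(1-\epsilon)\re\bar h\dot Z_g
+\epsilon\re\bar h\dot\zeta\,\bigr]dP .
\]
Since $Q$ is bounded, (\ref{lor}) yields
\be
\int_1^\infty\!\!\int|\dot\zeta|^2\,dP\,dt\le C. \label{diss}
\ee

Suppose that the integral in (\ref{diss}) is small over $[t-\tau,t]$, where
$\tau\ge1$ and $t\ge\tau+1$. As the third derivative of $\zeta$ is bounded,
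$\dot\zeta$ and $\ddot\zeta$ are then small in $L^2(P)$ throughout this interval.
Now $h=h_0+2(\dot\zeta+\zeta^2\dot{\bar\zeta})/(1-|\zeta|^4)$, so $\dot h$ is small
in $L^2(P)$, and hence $\dot Q$ is small. If $\tau$ was chosen large, Lemma 1 and
continuous dependence on the field show that $Z(q,t)$ is close to $m(h(q,t))$.
So $Q(t)$ nearly solves the SCEs, and by compactness it is near $\Sigma$.

Thus for each $\delta>0$ there are $\tau,c>0$ such that $d(t)\ge\delta$ forces
the integral over $[t-\tau,t]$ to be at least $c$. By (\ref{diss}), the set
$\{t:d(t)\ge\delta\}$ is bounded, and its measure is at most a constant $C_\delta$
common to all OA states.

For an arbitrary initial density, take $z$ as in Lemma 2. It solves the reduced
equations up to an error in the field that tends to $0$. By Gronwall's inequality,
on late intervals of a fixed length $T$ the function $Q$ is arbitrarily close to
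that of an OA state. The upper time average of $d$ is therefore at most
$\delta+C(C_\delta+1)/T$. Letting $T\to\infty$ and then $\delta\to0$ proves (a).
\fin

\sub{A violation implies universality}\\
We prove (b). One population serves as an engine. The engine runs a clock, which
generates the field that the engine needs and also drives the desired dynamics.
Everything except the engine is a gradient system, and we then build that system
out of further populations. Realizing prescribed dynamics on slow manifolds is a
known method \cite{vak}, and Nash's theorem was used for a similar purpose by
Tao \cite{tao}. We use three standard facts about smooth vector fields.

(T1) A hyperbolic attractor persists under $C^1$-small perturbations, up to an
orbit equivalence close to the identity. A given point of its basin stays in the
basin \cite{kh}.

(T2) Let $X_0$ vanish on a submanifold, along which $DX_0$ has as many
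eigenvalues with negative real part as the codimension. Project $X_1$ to the
submanifold along the corresponding stable spaces. Then for large $K$, any compact
piece of the submanifold perturbs to an attracting, locally invariant manifold of
$KX_0+X_1$, on which the field is $C^1$-close to the projected one \cite{fenichel}.
By (T1), a hyperbolic attractor of the projected field, and a given point of its
basin, carry over to $KX_0+X_1$.

(T3) A solution starting at a given point in the basin of an asymptotically stable
compact set still converges to that set under a time-dependent perturbation that
is uniformly small and tends to $0$. This follows from the existence of a smooth
Lyapunov function \cite{wilson}.

In each step below, the parameters of all earlier steps are fixed.

{\it Step 1: the clock.} By a {\it machine} we mean a torus with coordinates
$\psi$, a Riemannian metric $G$, a real function $V$ and a complex function $H$.
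Its equations are
\be
G\dot\psi=-\partial_\psi\bigl[V(\psi)-\re\bar ZH(\psi)\bigr],\qquad Z=\Lambda z,
\label{machine}
\ee
where $z\in\cA$ obeys (\ref{ric}) with $h=H(\psi)$.

Let $W_g(h)<0$. For a fixed period $W_g$ is continuous in $h\in C^1$, so we may
take $h(t)=H(\Omega t)$ with $\Omega>0$ and $H$ smooth and $2\pi$-periodic. The
torque $\tau(\alpha)=\re[\bar Z_h(\alpha/\Omega)H'(\alpha)]$ has the positive mean
$-W_g(h)/\Omega$, which we write as $2\kappa\Omega$. Take $\psi=(\alpha,\beta)$,
$H=H(\alpha)$ and
\[
G=a(\alpha-\beta)\,d\alpha^2+\kappa\,d\beta^2,\qquad
V=V_0(\alpha)+U(\alpha-\beta),\qquad V_0'=\tau-2\kappa\Omega .
\]
Here $a>0$ and $U$ are periodic, with $a(u)=\kappa e^{bu}$ and
$U(u)=\kappa\Omega u$ near $u=0$. For small $u=\alpha-\beta$,
Eq.~(\ref{machine}) reads
\[
\dot\beta=\Omega,\qquad
\kappa e^{bu}\dot\alpha=\kappa\Omega+\re\bar ZH'(\alpha)-\tau(\alpha).
\]
It has the periodic solution $\alpha=\beta=\Omega t$, $z=z_h$. The transverse
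linearization is
\[
\dot u=-b\Omega u+O(|u|+|\delta z|),\qquad
\delta\dot z=(i\omega-\bar hz_h)\,\delta z+O(|u|),
\]
where the $O$ terms do not depend on $b$. The eigenvalues of a multiplication
operator on $\cA$ are its values at the poles. By (\ref{floq}), the second
equation with $u=0$ is therefore exponentially stable. It has a periodic positive
quadratic form $N$ with $\dot N\le-|\delta z|^2$. For the full linearization,
\[
\frac d{dt}(N+u^2)\le-|\delta z|^2+C|u||\delta z|-(2b\Omega-C)u^2 .
\]
So the periodic orbit is exponentially stable for large $b$.

{\it Step 2: the attractor.} Add coordinates $x\in\mathbb T^k$, add
$\sigma|dx|^2$ to $G$, and add $\sigma\Phi(x,\beta)$ to $V$. Then
$\dot x=-\nabla_x\Phi$, and the clock is perturbed by $O(\sigma)$. At $\sigma=0$
the return map to $\beta=0$ is the product of a local contraction and the period
map $f_\Phi$ of $\dot x=-\nabla_x\Phi(x,\Omega t)$.

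By switching on different potentials in disjoint intervals of $\beta$, we obtain
as $f_\Phi$ any finite composition of gradient flows. These compositions form a
group, which we claim is $C^\infty$-dense among the diffeomorphisms isotopic to
the identity (compare Ref.~\cite{ac}). By the Trotter and commutator formulas, the
vector fields whose flows lie in the closure of the group form a closed Lie
algebra. For $e_n=e^{in\cdot x}$ we have
\[
[\nabla e_n,\nabla e_{n'}]=-i\,(n\cdot n')\,(n'-n)\,e_{n+n'} .
\]
For fixed $n+n'$, the vectors $n'-n$ with $n\cdot n'\ne0$ span $\mathbb R^k$. So
the algebra contains all trigonometric fields, and hence all smooth fields.
The end point of an isotopy is a limit of compositions of flows, which proves the
claim.

Choose $f_\Phi$ close to $f$, and then $\sigma$ small. By (T1) the machine has the
required attractor. We mark a point of its basin at which $z$ is the jet of
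$z_h(\cdot,0)\in\cS$, and carry this point through the remaining steps.

{\it Step 3: a flat metric and a linear field.} Take $R>\max|H|$ and put
\[
\vartheta_1=-\vartheta_2=\arccos(\re H/R),\qquad
\vartheta_3=-\vartheta_4=\arccos(\im H/R).
\]
Then $H$ is a linear combination of the $e^{i\vartheta_j}$. For small $\mu>0$ the
form $G-\mu|d\psi|^2-\mu\sum_{j\le4}d\vartheta_j^2$ is a metric. By Nash's
embedding theorem \cite{nash} it equals $\sum_{j>4}d\vartheta_j^2$ for finitely many
smooth real functions $\vartheta_j$.

Thus the graph $\theta_j=\vartheta_j(\psi)$ is an isometric copy of our torus in a
larger flat torus. Use the same linear combination of the $e^{i\theta_j}$ as $H$
there, and add $K\sum_j[1-\cos(\theta_j-\vartheta_j(\psi))]$ to $V$. The stable
spaces are orthogonal to the graph, so (T2) returns the old machine. Calling all
coordinates, including $\psi$, $\theta_j$, we now have
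\[
G=\sum_j\mu_j\,d\theta_j^2,\qquad H=\sum_jc_je^{i\theta_j}.
\]
We call $\theta_j$ a rotor of weight $\mu_j$.

{\it Step 4: pair interactions.} Consider the functions
${\rm const}-\sum_r|B_r(\theta)|$, where the sum is finite and each
$B_r=c_{r0}+\sum_jc_{rj}e^{i\theta_j}$ has no zeros. Their $C^\infty$ closure is a
translation invariant convex cone. We show that it contains every smooth real
function.

Convolve $-|B|$ with the non-negative kernel $1+\cos(n\cdot\theta+\varphi)$. If the
$n$th Fourier coefficient of $|B|$ is non-zero, this puts every translate of
$\cos(n\cdot\theta)$ in the cone. Take $B=1+t\sum_je^{i\theta_j}$ with small $t>0$,
and write $|B|=B^{1/2}\bar B^{1/2}$. No Taylor coefficient of
$(1+\sum_jw_j)^{1/2}$ vanishes. The $n$th Fourier coefficient is therefore
$Ct^{\sum_j|n_j|}(1+O(t^2))$ with $C\ne0$. So the cone contains all trigonometric
polynomials.

By (T1) we may now assume $V=-\sum_r|B_r|$. Replace each term by
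$-\re(e^{-i\varphi_r}B_r)$, where $\varphi_r$ is a new rotor of weight $1/K$.
On the manifold $\varphi_r=\arg B_r$, (T2) returns the previous machine. The
energy is now a sum of pair terms, if we count a fixed rotor $\theta_0=0$.

{\it Step 5: rotation invariance and real couplings.} Let $\theta_0$ move, with a
large weight $K$. The system becomes invariant under the common rotation of $z$
and of all rotors. Modulo this rotation, the vector field changes by $O(1/K)$, and
(T1) applies. From now on we work modulo the rotation.

Next replace each rotor by three rotors $\theta_{j0},\theta_{j1},\theta_{j2}$ of
weight $\mu_j/3$, and add $K|\sum_le^{i\theta_{jl}}|^2$ to the energy, with a new
large $K$. This term consists of real pair couplings and a constant. It vanishes
on $\theta_{jl}=\theta_j+2\pi l/3$, with a non-degenerate transverse Hessian.
On that manifold every complex multiple of $e^{i\theta_j}$ is a real combination
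of the $e^{i\theta_{jl}}$. By (T2) we may therefore make all couplings real.

Let $a$ run over the rotors, with $Z_a=e^{i\theta_a}$, and over the engine, with
weight $1$. The energy has become
$-\sum_{a<b}J_{ab}\mu_a\mu_b\re\bar Z_aZ_b$, with real symmetric $J_{ab}$. Put
$f_a=\sum_{b\ne a}J_{ab}\mu_bZ_b$. The engine feels the field $f_a$, and a rotor
obeys $\dot\theta_a=\im(f_ae^{-i\theta_a})$.

{\it Step 6: populations.} By (T1) we can give the engine a small positive
self-coupling. Replace each rotor by a population $z_a\in\cA$ with
$J_{aa}=K/\mu_a$, so that its field is $K\Lambda z_a+f_a$. The fast part of its
equation is
\[
X_0(z)=\tfrac12(\Lambda z-\overline{\Lambda z}\,z^2),
\]
which vanishes on the constants $e^{i\theta}$. At $z=1$ we have $DX_0=\Pi-1$, where
$\Pi u=i\im\Lambda u$ is a projection onto the tangent of this circle. So all
transverse eigenvalues are $-1$, and the projected equation is
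\[
\dot\theta_a=\re\Lambda\omega+\im(f_ae^{-i\theta_a}).
\]
By (\ref{centre}) this is the rotor equation, and (T2) applies.

For large $K$ the matrix $J_{ab}$ is positive definite, since the diagonal entry
of the engine is positive and all other diagonal entries are large. Dividing the
weights by their sum, and multiplying $J_{ab}$ by that sum, gives the reduced
equations of a network. The coordinates $(\beta,x)$ are among its relative phases.

The marked point now consists of jets of functions in $\cS$. Since the basin is
open, we may multiply these functions by a constant slightly smaller than $1$.
Let $n_*$ be the resulting OA density. For $n_0$ close to $n_*$ in $L^1$, Lemma 2
gives $Z_a=\Lambda z_a+r_a$, with $r_a$ uniformly small and tending to $0$. By
(T3), $z$ converges to the attractor. This proves (b). \fin

\sub{Position of the threshold}\\
We prove (c). Since $W_g$ is linear in $g$ and $W_\ell\ge0$, the $\epsilon$ for
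which $g^{(\epsilon)}$ obeys the second law form an interval $[\epsilon_c,1]$.
Below $\epsilon_c$ we apply (b). Above it we apply (a) to $g^{(\epsilon_c)}$.
It remains to show that $\epsilon_c<1$ exactly when $g$ is even.

We first show that a rational density obeying the second law is even. For
$h=Ae^{ict}$ we have $z_h=z_A(\omega-c)e^{ict}$, and so
$W_g(h)=-cA\im\int g(\omega)z_A(\omega-c)\,d\omega$. Letting $c\to0$ from both
sides gives $\im m(A)=0$. With $o(\omega)=g(\omega)-g(-\omega)$, this says that
$\int oz_A\,d\omega=0$ for all $A$.

For small $A$, and near the poles of $o$, we have
$z_A=\sum_{n\ge0}\binom{1/2}{n+1}(iA/\omega)^{2n+1}$. So for every $n$ the residues
of $o\,\omega^{-2n-1}$ in the upper half plane sum to zero. The map
$\omega\mapsto\omega^{-2}$ is univalent there, so combinations of these powers
have arbitrary jets at the poles. Hence $o$ has no poles in the upper half plane.
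Being real and integrable, it vanishes. Applied to $g^{(\epsilon)}$, this shows
that $\epsilon_c=1$ if $g$ is not even.

Now let $g$ be even. It suffices to prove that, for all periodic $h$,
\be
|W_g(h)|\le C\,W_\ell(h), \label{comp}
\ee
with $C$ depending only on $g$. We use $z=z_h$ and the notation of (\ref{lor}).
Let $\omega$ range over small circles around the poles of $g$, so that $\Lambda$ is
an integral over these circles. Compare $z$ with the rest point in the frozen
field $h_0$,
\[
z_0=\Gamma(\zeta)=\frac{2\zeta}{\sqrt{4|\zeta|^2-\omega^2\Delta^2}-i\omega\Delta}.
\]
Both $z$ and $z_0$ belong to $\cS$ and equal $\zeta$ at $\omega=i$. By the
Schwarz--Pick lemma, both lie within $C\Delta$ of $\zeta$, and $1-|z|^2$ and
$1-|z_0|^2$ are comparable with $\Delta$. Hence
\[
\varrho=\frac{|z-z_0|}{\sqrt{(1-|z|^2)(1-|z_0|^2)}}
\]
is bounded, and $|z-z_0|\le C\Delta\varrho$.

Put $Y_\eta(z)=\frac12(\eta-\bar\eta z^2)$. The function $z_0(t)$ solves
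(\ref{ric}) up to the error $d\Gamma(\zeta)Y_\eta(\zeta)-Y_\eta(\Gamma(\zeta))$.
The map $\Gamma$ is smooth on the closed disc and is the identity on the unit
circle, to which $Y_\eta$ is tangent. So the error vanishes on the circle, and it
is $O(\Delta|\eta|)$ on the disc. For two exact solutions, (\ref{ric}) and
(\ref{disc}) give $d\varrho^2/dt\le-2y\varrho^2/(1-|z|^2)$. With the error we get
\[
\frac{d\varrho^2}{dt}\le-\frac{c\varrho^2}{\Delta}+C\varrho|\eta| .
\]
Averaging and the Cauchy--Schwarz inequality give
$\bra\varrho^2/\Delta\ket\le C\bra\Delta|\eta|^2\ket$. Therefore, by (\ref{lor}),
\be
\bra\varrho|\eta|\ket+\bra\Delta|\eta|^2\ket\le C\,W_\ell(h). \label{small}
\ee

By (\ref{kernel}) $m$ is a gradient, so $\bra\re\dot{\bar h}_0m(h_0)\ket=0$. Thus
\[
W_g(h)=\bra\re\bar\eta\,\Lambda\dot z\ket-\bra\re\dot{\bar h}_0\,\Lambda(z-z_0)\ket .
\]
Here $\dot h_0=(1+|\zeta|^2)\eta/\Delta$, and
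\[
\dot z=Y_\eta(z)+\bigl[i\omega-\tfrac12\bar h_0(z+z_0)\bigr](z-z_0)
=\dot\zeta+O(\Delta|\eta|+\varrho).
\]
Now (\ref{comp}) follows from (\ref{small}) and
$\bra\re\bar\eta\dot\zeta\ket=W_\ell(h)$. This completes the proof of Theorem 2.
\fin

\head{Application}
By Theorem 2, every asymmetric rational density is universal, even if it has a
single peak. We now show that symmetry, a strictly decreasing kernel and the full
correspondence of Theorem 1 together still do not imply relaxation.

\sub{Theorem 3.} {\it (a) For every $0<\nu<1/2$, the density $g_\nu\in\cP$ of
(\ref{gnu}) violates the second law, in a real positive field.

(b) Arbitrarily close in $L^1$ to any even one-humped density there is a rational
$g\in\cP$ that has a strictly decreasing kernel and is universal.}

\smallskip
For the density in (b) we have $0<\epsilon_c<1$. Every $g^{(\epsilon)}$ has a
strictly decreasing kernel and satisfies Theorem 1. So the transition from chaos
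to relaxation at $\epsilon_c$ takes place although no solution of the SCEs, for any
interaction and any $\epsilon$, has an oscillatory unstable mode.

{\it Proof of (a).} The idea is to drive the fastest oscillators at resonance and
to draw work from the second harmonic that they emit. Fix $0<A<1$, and put
$w=\sqrt{1-A^2}$ and $\rho=(1-w)/A$, so that $z_A(1)=i\rho$. Let
\be
h=A+\delta\,[\cos wt+\kappa\cos(2wt+\varphi)], \label{protocol}
\ee
where $\kappa$ and $\varphi$ are fixed and $\delta\to0$.

Since $h$ is real, $z_h(-\bar\omega)=\overline{z_h(\omega)}$. The density $g_\nu$
extends holomorphically to the upper half plane. Deforming the contour gives
\be
Z_h-m(A)=2\re\int g_\nu\,(z_h-z_A)\,d\omega, \label{contour}
\ee
along the broken line from $i$ through $1+i$ to $1$. The difference $e=z_h-z_A$
is a periodic solution of
\[
\dot e=\bigl[i\omega-\tfrac12A(z_h+z_A)\bigr]e+\tfrac12(h-A)(1-z_h^2).
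\]
The bracket is bounded on the contour. By (\ref{floq}), the mean of its real part
is at most $-y+C\delta$. Together with $|e|\le2$, this gives
\be
|z_h-z_A|\le C\min(1,\delta/y). \label{dom}
\ee
In particular the horizontal part of (\ref{contour}) is $O(\delta)$.

On the vertical part put $\omega=1+i\delta Y$. In the variable
$u=(z-i\rho)/(1+i\rho z)$, which again ranges over the unit disc,
Eq.~(\ref{ric}) becomes
\[
\dot u=iwu+\frac{h-A}{2w}(1-u^2-2iAu)
-\frac{\delta Y}{w}\Bigl[u+\frac{iA}2(1-u^2)\Bigr].
\]
Put $u=ve^{iwt}$. For fixed $Y>0$, one period changes $v$ by
\[
\frac{2\pi\delta}{w^2}\Bigl[\frac{1-v^2}4-Yv\Bigr]+O(\delta^2),
\]
uniformly on the closed disc. The term with $\kappa$ does not contribute at first
order. The periodic solution therefore converges to the only zero of the bracket
in the disc, $v(Y)=\sqrt{1+4Y^2}-2Y\in(0,1)$. That is, uniformly in $t$,
\[
z_h-z_A\to(1-\rho^2)\sum_{n\ge1}(i\rho)^{n-1}v(Y)^ne^{inwt}.
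\]

Near the end point, $g_\nu(1+iy)=c\,y^{-\nu}(1+O(y))$ with a complex $c\ne0$.
Because $0<\nu<1$, the function $Y^{-\nu}\min(1,1/Y)$ is integrable. By (\ref{dom})
and dominated convergence,
\[
Z_h-m(A)=\delta^{1-\nu}\Bigl[\re\sum_{n\ge1}b_ne^{inwt}+o(1)\Bigr],\qquad
b_n=c'(i\rho)^{n-1}\int_0^\infty Y^{-\nu}v(Y)^n\,dY ,
\]
with $c'\ne0$. The $b_n$ are non-zero and do not depend on $\kappa$ or $\varphi$.
Inserting this in (\ref{work}) gives
\[
W_{g_\nu}(h)=-w\,\delta^{2-\nu}
\bigl[\tfrac12\im b_1+\kappa\im(b_2e^{-i\varphi})+o(1)\bigr].
\]
Choose $\varphi$ with $\im(b_2e^{-i\varphi})=|b_2|$, and $\kappa=|b_1/b_2|$. Then
$h>0$ and $W_{g_\nu}(h)<0$ for small $\delta$. \fin

{\it Proof of (b).} Let $p$ range over the polynomials that are non-negative on
$[0,1]$. By the Weierstrass theorem, the densities
$(1+|\xi|^2)^{-3/2}p(1/(1+|\xi|^2))$ are $L^1$-dense among the rotation invariant
ones, and their marginals are rational. So by (a) there are a rational $g_1\in\cP$
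and a periodic $h>0$ with $W_{g_1}(h)<0$.

In the same way, mix the uniform densities on $[-\gamma,\gamma]$ with the weight
$\gamma^2(1+\gamma^2)^{-2}p(1/(1+\gamma^2))$. This approximates the given
one-humped density by a rational one-humped $g_2$. By (\ref{kernel}), $\bar g_2$ is
non-increasing. We take
\[
g=(1-\delta_1-\delta_2)\,g_2+\delta_2\,\ell+\delta_1\,g_1(\omega/\gamma)/\gamma ,
\]
with small $\delta_1,\delta_2>0$ and $\gamma\ge1$. This density is rational, lies in
$\cP$, and is close to the given one.

We check the kernel. Since $\bar\ell(A)=1/(1+\sqrt{1+A^2})$, we have
$\bar\ell'\le-c\min(A,A^{-2})$. Evaluating
$\bar g_1'=-\int g_1A\,s^{-1}(s-i\omega)^{-2}d\omega$ by residues gives
$|\bar g_1'|\le C\min(A,A^{-2})$. The dilated density has the kernel
$\bar g_1(A/\gamma)/\gamma$, whose derivative obeys the same bound for all
$\gamma\ge1$. So $\bar g$ is strictly decreasing once $\delta_1<c\delta_2/C$.

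Finally take the field $h_\gamma(t)=\gamma h(\gamma t)$, whose response is
$z_h(\omega/\gamma,\gamma t)$. As $\min h>0$, each small disc around $z=1$ is
invariant under (\ref{ric}) when $|\omega|$ is small enough. Hence
$z_h(\omega,t)\to1$ uniformly in $t$ as $\omega\to0$. A constant response does no
work, so $\gamma^{-2}W_g(h_\gamma)\to\delta_1W_{g_1}(h)<0$ as $\gamma\to\infty$.
For large $\gamma$, $g$ is universal by Theorem 2(b). \fin

\medskip
In summary, we have determined, for rational frequency densities and apart from
the borderline $\epsilon=\epsilon_c$, when infinite oscillator networks with
symmetric positive interactions relax as XY models do. The deciding property is
the second law for one periodically driven population. Where it holds with a
Lorentzian margin, no limit cycle survives the limit $N\to\infty$, for any
interaction. This agrees with the finite-size interpretation in Ref.~\cite{ukko}.
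Where it fails, the same class of interactions produces stable limit cycles and
strange attractors. It fails for all asymmetric rational densities, and also for
some symmetric ones whose solutions and linear stabilities are exactly those of a
random-field XY model.

Our networks use many populations and couplings of very different sizes, and we
have not tried to make them small. We do not claim that the densities of
Theorem 3(b) are one-humped, and we have not decided whether every even one-humped
density obeys the second law. By linearity and scaling, this is a question about
the uniform density alone. That density is the limit $\nu\to0$ of the violating
densities $g_\nu$. So if the answer is positive, the one-humped condition of
Ref.~\cite{ukko} is the exact boundary of the second law within the family
(\ref{gnu}).

\begin{thebibliography}{99}
\bibitem{winfree} A. T. Winfree, J. Theor. Biol. {\bf 16}, 15 (1967).
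\bibitem{kuramoto} Y. Kuramoto, {\it Chemical Oscillations, Waves, and Turbulence}
(Springer, Berlin, 1984).
\bibitem{ukko} T. Uezu, T. Kimoto, S. Kiyokawa, and M. Okada, arXiv:1412.7850.
\bibitem{ku} T. Kimoto and T. Uezu, Phys. Rev. E {\bf 100}, 022213 (2019).
\bibitem{krm} S. Kov\'a\v{c}ik, P. Rusn\'ak, and K. Magdolenov\'a, arXiv:2612.40005.
\bibitem{ms} R. Mirollo and S. H. Strogatz, J. Nonlinear Sci. {\bf 17}, 309 (2007).
\bibitem{dfg} H. Dietert, B. Fernandez, and D. G\'erard-Varet, arXiv:1606.04470.
\bibitem{cm} H. Chiba and G. S. Medvedev, arXiv:1709.08305.
\bibitem{martens} E. A. Martens, E. Barreto, S. H. Strogatz, E. Ott, P. So, and
T. M. Antonsen, Phys. Rev. E {\bf 79}, 026204 (2009).
\bibitem{sg} L. D. Smith and G. A. Gottwald, Chaos {\bf 29}, 093127 (2019).
\bibitem{bpm} C. Bick, M. J. Panaggio, and E. A. Martens, arXiv:1802.05481.
\bibitem{sb} P. So and E. Barreto, Chaos {\bf 21}, 033127 (2011).
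\bibitem{kpr} S. P. Kuznetsov, A. Pikovsky, and M. Rosenblum, arXiv:1012.0652.
\bibitem{oa1} E. Ott and T. M. Antonsen, Chaos {\bf 18}, 037113 (2008).
\bibitem{mms} S. A. Marvel, R. E. Mirollo, and S. H. Strogatz, Chaos {\bf 19},
043104 (2009).
\bibitem{df} H. Dietert and B. Fernandez, arXiv:1801.01309.
\bibitem{oa2} E. Ott and T. M. Antonsen, Chaos {\bf 19}, 023117 (2009).
\bibitem{willems} J. C. Willems, Arch. Ration. Mech. Anal. {\bf 45}, 321 (1972).
\bibitem{angeli} D. Angeli, IEEE Trans. Autom. Control {\bf 51}, 1130 (2006).
\bibitem{vak} S. A. Vakulenko, Adv. Differential Equations {\bf 5}, 1139 (2000).
\bibitem{tao} T. Tao, Dyn. Partial Differ. Equ. {\bf 14}, 219 (2017).
\bibitem{kh} A. Katok and B. Hasselblatt, {\it Introduction to the Modern Theory of
Dynamical Systems} (Cambridge University Press, Cambridge, 1995), Chap.~18.
\bibitem{fenichel} N. Fenichel, J. Differential Equations {\bf 31}, 53 (1979).
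\bibitem{wilson} F. W. Wilson, Trans. Amer. Math. Soc. {\bf 139}, 413 (1969).
\bibitem{ac} A. A. Agrachev and M. Caponigro, Ann. Inst. H. Poincar\'e C {\bf 26},
2503 (2009).
\bibitem{nash} J. Nash, Ann. of Math. {\bf 63}, 20 (1956).
\end{thebibliography}
\end{document}
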